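# Looped ReLU MLPs Remain Programmable Computers When an Adversary Rewrites a Constant Fraction of Their Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Sha, Shi, Song and Zhou proposed a looped 23-layer ReLU-MLP with $O(n\log n)$ parameters as a computer with $n$ bits of state. It recomputes its whole state for each instruction, yet one wrong neuron can change the result. We show that fewer parameters suffice for reliability against worst-case faults. For an absolute constant $\varepsilon>0$, one looped ReLU layer with $N$ neurons and $O(N)$ weights runs every program correctly forever, while in every loop an adversary replaces any $\varepsilon N$ activations by arbitrary real numbers. For $n$ bits of memory we obtain $N=O(n\sqrt{\log n})$ with polylogarithmically many loops per instruction, or $N=O(n)$ with $n^{o(1)}$ loops. A second construction runs any Boolean circuit with polynomial width and polylogarithmic overhead in depth. On bits, our networks are bounded-degree circuits, so these are also threshold theorems for classical computation under adversarial noise. To our knowledge, a constant fault fraction was previously known for storage but not for general computation.

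## 1 INTRODUCTION

Recurrent networks can simulate Turing machines [SS95], and looped Transformers can execute stored programs [GRS+23]. Liang et al. [LSS+25] asked whether a plain ReLU-MLP can be a practical programmable computer. They described a looped 23-layer network for the one-instruction language SUBLEQ, with $O(n\log n)$ parameters for $n$ bits of state.

An ordinary processor touches a few words per instruction, whereas this network recomputes every coordinate. It gains no reliability from the extra work, since each bit lives in one neuron. We therefore ask:

> *Can a looped ReLU-MLP of this size keep computing correctly if an adversary rewrites a constant fraction of its neurons in every loop?*

We use the following model.

**Definition 1.1 (Sparse layer).** A sparse layer of width $N$ is a map $x\mapsto\mathrm{ReLU}(Wx+b)$, where $W\in\{-1,0,1\}^{N\times N}$, $b\in\{0,1\}^N$, and every row and column of $W$ has $O(1)$ nonzero entries.

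**Definition 1.2 (Faulty run).** An $\varepsilon$-faulty run from $x_0$ is a sequence
$$x_{t+1}=\mathrm{ReLU}(W\tilde x_t+b),\qquad t\ge0,$$
where $\tilde x_t\in\mathbb R^N$ is any vector that differs from $x_t$ in at most $\varepsilon N$ coordinates.

The adversary knows everything and may choose new neurons in each loop. There is no trusted clock, program counter or control unit.

Storing data under this attack is a job for expander codes. The difficulty is using the data. If a small group of neurons holds an addressed bit or a partial result, the adversary overwrites the group. Replicating each of $n$ bits fails at a fault fraction of about $1/n$. Codes that allow every bit to be read with a constant number of queries cannot have nearly linear length [KT00].

We resolve this with an expander code that is invariant under a group of order a power of two. Adding a codeword to a translate of itself gives another codeword. Suitable repetitions of this operation turn a chosen stored bit into a constant fraction of the whole state, and errors can be corrected after every step.

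Our contributions are the following.

- One sparse layer is a programmable computer under a constant fraction of adversarial faults, even with constant space overhead (Theorem 4.1).
- Arbitrary parallel computations tolerate such faults with polynomial width and polylogarithmic slowdown (Theorem 4.2).
- The same holds for ordinary Boolean circuits, which gives a worst-case counterpart of von Neumann's threshold theorem (Corollary 4.3).

**Roadmap.** Section 2 reviews earlier work and Section 3 sets up definitions. Section 4 states the theorems. Section 5 presents the components, and Sections 6 and 7 discuss extensions and limits. The proofs are in the Appendix.

## 2 RELATED WORK

**Neural Networks as Programmable Computers.** Following [GRS+23, LSS+25], recent constructions provide richer instruction sets [Tur26], SUBLEQ machines built from ternary threshold units [Nor26], and Turing completeness at width four [BCW26]. Their subject is expressive power. Neuron failures in feedforward networks were studied in [EG17], and expander codes were used as neural memories in [CF19].

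**Computation with Random Faults.** Von Neumann [vN56] and Pippenger [Pip85] showed how to compute when gates fail independently with small constant probability. Gács [Gác86] did so for cellular automata. Spielman [Spi96] computed on encoded data with very small failure probability. We adopt the convention, used there, that inputs and outputs are encoded.

**Adversarial Faults.** Memories based on sparse parity checks go back to Taylor [Tay68]. With expander codes [SS96], they survive a constant fraction of adversarial faults per step [CV07]. Gál and Szegedy [GS95] considered circuits with a constant fraction of faulty gates in each layer, and obtained a relaxed form of computation for symmetric functions. The circuits of [EHK+22] handle general computations, but a faulty gate must output one of its inputs. Anshu, Breuckmann and Nguyen [ABN24] related adversarial fault tolerance to probabilistically checkable proofs.

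We also recall recent schemes of Breuckmann, Golowich and Vazirani, and of these authors with Anshu and Nguyen, that withstand $N^{1-o(1)}$ faults per step. We have not been able to check their exact statements. Our schemes withstand $\Omega(N)$ faults, and their wiring does not change with time.

**Codes and Groups.** Our error correction uses Tanner codes [Tan81, SS96] with Zémor's decoder [Zém01], and Hadamard self-correction [BLR93]. Group-invariant Tanner codes appear in [KW16, PK22]. The expanding semidirect products follow [ALW01, MW04]. Extracting coefficients by finite differences is Reed's idea [Ree54]. Multiplication through tensor codes appears in [Mei13], and our use of a fresh tensor factor resembles gate teleportation [GC99]. Our ReLU gates adapt hazard-free logic [Huf57]. The new step is to use the nilpotent structure of a modular group algebra to read, move and multiply data while staying inside codes with constant-size checks.

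## 3 PRELIMINARY

### 3.1 Notations

Logarithms have base two, $[n]=\{1,\dots,n\}$, and $\circ$ is the entrywise product. Hidden constants are absolute unless stated otherwise.

For a finite group $G$, the group algebra $\mathbb F_2[G]$ consists of the formal sums of group elements with coefficients in $\mathbb F_2$. We write $\Omega_G=\sum_{g\in G}g$. If $H$ is normal in $G$, then $\Omega_H$ is central in $\mathbb F_2[G]$. The *augmentation ideal* consists of the sums with an even number of terms. It is nilpotent when $G$ is a 2-group [Jen41].

### 3.2 Key Concepts

**Definition 3.1 (SUBLEQ computer).** The memory has $n$ bits, holds both program and data, and is divided into two's complement words of $\lceil\log n\rceil$ bits. A configuration is the bit string formed by the memory and the program counter. An instruction reads the three words $a,b,c$ at the counter and sets $\mathrm{mem}[b]\leftarrow\mathrm{mem}[b]-\mathrm{mem}[a]$. It jumps to $c$ if the result is at most zero, and otherwise advances three words. Addresses are reduced modulo the number of words.

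**Definition 3.2 (Robust emulation).** Let $F$ map bit strings of some fixed length to strings of the same length. A sparse layer *$\varepsilon$-robustly emulates $F$ with delay $\tau$* if there are maps $\mathrm{Enc}$ and $\mathrm{Dec}$ such that, for every $z$, every $\varepsilon$-faulty run from $\mathrm{Enc}(z)\in\{0,1\}^N$ satisfies
$$\mathrm{Dec}(\tilde x_{\tau t})=F^t(z)\qquad\text{for all }t\ge0.$$
We require $\mathrm{Enc}$ to be affine over $\mathbb F_2$. We require $\mathrm{Dec}$ to round each coordinate to a bit and then apply a Boolean circuit of size $N^{O(1)}$.

We call the positions of a word *sites*. A map on words has *fan-in* $q$ if each output site reads at most $q$ sites. It has *fan-out* $q$ if each site is read by at most $q$ output sites.

**Definition 3.3 (Corrector).** A map $R$ is an *$\alpha$-corrector* for $\mathcal C\subseteq\{0,1\}^V$ if, for every $B\subseteq V$ with $|B|\le\alpha|V|$, there is a set $B'$ with $|B'|\le|B|/2$ and the following property. Whenever a word $x$ agrees with some $c\in\mathcal C$ outside $B$, the word $R(x)$ agrees with $c$ outside $B'$.

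The set $B'$ does not depend on the values of $x$ on $B$. This is what lets us handle real-valued faults.

**Definition 3.4 (Expanding group).** Let $G$ be a finite 2-group with a list $\mathcal S$ of at most $d$ generators that is permuted by inversion. It is *$(d,K)$-expanding* if, in every unitary representation,
$$\|gf-f\|\le K\max_{\sigma\in\mathcal S}\|\sigma f-f\|\qquad\text{for all vectors }f\text{ and all }g\in G.$$
We say *expanding* when $d$ and $K$ are absolute constants.

**Definition 3.5 (Algebra machine).** Let $e\in\{1,3\}$. An algebra machine of order $e$ over $G$ is a deterministic one-tape Turing machine with a finite control of constant size and $O(\log|G|)$ tape cells. It also has $O(1)$ registers, which hold elements of $\mathbb F_2[G]^{\otimes e}$. In each step it may perform one of these register operations:

- $U\leftarrow0$, $U\leftarrow1$, or $U\leftarrow U+U'$.
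- $U\leftarrow\sigma U$, where $\sigma\in\mathcal S$ acts in one tensor factor.
- **Probe**, for $e=1$: if $U=\theta\,\Omega_G$ with $\theta\in\mathbb F_2$, the control learns $\theta$.
- **Pair**, for $e=3$: if $U=\Omega_G\otimes\Omega_G\otimes u$ and $U'=\Omega_G\otimes\Omega_G\otimes u'$, set $U''\leftarrow u\otimes u'\otimes1$.

A computation is *legal* if it uses Probe and Pair only when their conditions hold.

## 4 MAIN RESULT

There is an absolute constant $\varepsilon>0$ for which the following statements hold.

**Theorem 4.1 (Fault-tolerant programmable computer).** Let $n$ be sufficiently large, and let $j$ be an integer with $1\le j\le\sqrt{\log n}$. Some sparse layer $\varepsilon$-robustly emulates the $n$-bit SUBLEQ computer with
$$\text{width }N=O\!\left(\frac{n\sqrt{\log n}}{j}\right)\qquad\text{and delay }\tau\le(\log n)^{j+O(1)}.$$

Taking $j=1$ gives $O(n\sqrt{\log n})$ parameters and polylogarithmic delay. Taking $j=\lfloor\sqrt{\log n}\rfloor$ gives $O(n)$ parameters and delay $n^{o(1)}$.

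**Theorem 4.2 (Fault-tolerant parallel computer).** For every sufficiently large $S$ there is a sparse layer of width $S^{O(1)}$ with the following property. Suppose $F:\{0,1\}^n\to\{0,1\}^n$ has a fan-in-two circuit with at most $S$ nodes and depth $T\ge1$. Then the layer $\varepsilon$-robustly emulates $F$ with delay $T(\log S)^{O(1)}$. The decoder depends only on $S$ and $n$.

On bits, every neuron in our constructions is a NOR gate or a copy gate. Unrolling the loop therefore gives the next statement, in which inputs and outputs are padded to equal length.

**Corollary 4.3 (Adversarial threshold theorem).** Every fan-in-two circuit of size $S$ and depth $T$ can be compiled into a layered circuit of bounded fan-in and fan-out, width $S^{O(1)}$ and depth $T(\log S)^{O(1)}$. On an encoded input, its output decodes correctly even if an adversary flips an $\varepsilon$ fraction of the gates in every layer. The encoder is affine, and the decoder does not depend on the function computed.

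The proofs have two parts. We first protect every algebra machine over an expanding group. We then choose a group over which algebra machines have random access and parallel multiplication.

## 5 IMPLEMENTING THE KEY FUNCTIONS

### 5.1 Error Correction

The registers are stored in the following code. Put $\alpha_0=1/20000$.

**Lemma 5.1 (Invariant code).** Let $G$ be $(d,K)$-expanding. There are a power of two $D$, depending only on $d$ and $K$, and a linear map $E:\mathbb F_2[G]\to\mathbb F_2^{G\times[D]}$ such that:

1. $E(u)(g,1)$ is the coefficient of $g$ in $u$.
2. $E(\gamma u)(g,i)=E(u)(\gamma^{-1}g,i)$ for all $\gamma\in G$.
3. The image of $E$ has an $\alpha_0$-corrector of fan-in $D^2$, and its nonzero words have relative weight greater than $\alpha_0$.

The tape is short enough for the Hadamard code, which sends $a\in\mathbb F_2^r$ to the word $\mathrm{Had}(a)(v)=\langle a,v\rangle$, indexed by $v\in\mathbb F_2^r$.

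**Lemma 5.2 (Further correctors).**

1. The Hadamard code has an $\alpha_0$-corrector of fan-in 26.
2. If two linear codes have $\alpha$-correctors of fan-in $q$, their tensor product has an $(\alpha^2/2)$-corrector whose fan-in depends only on $\alpha$ and $q$.

### 5.2 Protected Steps

The next lemma reduces fault tolerance to finding a local update that is correct on error-free codewords.

**Lemma 5.3 (Protected step).** Assume that:

- $\mathcal C_1,\dots,\mathcal C_k\subseteq\{0,1\}^V$ have $\alpha$-correctors of fan-in $q$.
- $\Phi$ is a map on $(\{0,1\}^k)^V$ with fan-in and fan-out $q$.

Then there are a sparse layer of width $\Theta(|V|)$, a constant $\varepsilon>0$ and a polynomial-size decoder with the following property. If all iterates $c_t=\Phi^t(c_0)$ lie in $\mathcal C_1\times\dots\times\mathcal C_k$, then in every $\varepsilon$-faulty run from $(c_0,0)$ the decoder recovers $c_t$ from $\tilde x_{3t}$. All constants depend only on $k,q,\alpha$.

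**Lemma 5.4 (Protected algebra machine).** For an algebra machine of order $e$ over an expanding group $G$, there is a sparse layer of width $\Theta(|G|^e)$ that follows every legal computation in the sense of Lemma 5.3. It uses three loops per step and tolerates a constant fraction of faults per loop.

### 5.3 The Group

We need an expanding group with a very large elementary abelian subgroup.

**Lemma 5.5 (Address group).** For every sufficiently large $s$ there is an expanding group $G=H\rtimes\Gamma$ with these properties:

1. $H\cong\mathbb F_2^s$ has a basis $h_1,\dots,h_s$, and $s\le|\Gamma|=2^\ell\le2^9s$.
2. There are $g_1,\dots,g_\ell\in\Gamma$ such that $\Gamma_i=\langle g_1,\dots,g_i\rangle$ is normal in $\Gamma$ and has order $2^i$.
3. With $O(s)$ fixed advice bits on its tape, an algebra machine can multiply a register on the left by any chosen $1+h_i$ or $1+g_i$, in any tensor factor, in $s^{O(1)}$ steps.

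From now on $G$ is this group and $\Omega=\Omega_G$.

### 5.4 Read and Write

View $\mathbb F_2[H]$ as the functions on a Boolean cube. Multiplication by $1+h_i$ is then a derivative. Differentiating a polynomial of degree $k$ in $k$ coordinate directions leaves one coefficient, repeated at every point. The following elements extend this observation to $G$.

For $A\subseteq[s]$ and $a\in\{0,1\}^\ell$, put $z_i=1+g_i$ and
$$Y_A=\prod_{i\in A}(1+h_i),\qquad Z_a=z_1^{a_1}\cdots z_\ell^{a_\ell},\qquad Z_a^*=z_\ell^{1-a_\ell}\cdots z_1^{1-a_1}.$$
For an address $p=(A,a)$, define the write element $w_p=Y_AZ_a$ and the read element $\rho_p=Z_a^*Y_{[s]\setminus A}$. Write $(B,b)\preceq(A,a)$ if $B\subsetneq A$, or if $B=A$ and $b\le a$ lexicographically. This is a partial order.

**Lemma 5.6 (Triangularity).** We have $\rho_pw_p=\Omega$, and $\rho_pw_q=0$ unless $q\preceq p$.

To keep the number of predecessors small, we use only the addresses in
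$$\mathcal A_j=\{(A,a):\lfloor s/2\rfloor-j<|A|\le\lfloor s/2\rfloor\}.$$
The memory bits $(m_p)_{p\in\mathcal A_j}$ are stored as $U_1=\sum_pm_pw_p$.

**Algorithm 1: Read$(p)$.**

1. Copy $U_1$ to $U_2$.
2. Go through the addresses $q=(B,b)\in\mathcal A_j$ with $q\preceq p$, in order of increasing $|B|$, and for each $B$ in order of increasing $b$. For each of them:
   - Compute $U_3=\rho_qU_2$ and Probe it.
   - If the result is 1, add $w_q$ to $U_2$.
3. Return the last bit probed.

**Lemma 5.7 (Read and write).** An algebra machine of order 1 can legally read or overwrite any bit $m_p$, for $p\in\mathcal A_j$, in $(s+1)^{j+O(1)}$ steps.

### 5.5 Parallel Multiplication

Let $s=2m$, and rename the elements $1+h_i$ as $y_{i,\beta}$, where $i\in[m]$ and $\beta\in\{0,1\}$. For a bit vector $x$ indexed by $\{0,1\}^m$, put
$$y_p=\prod_{i=1}^m y_{i,p_i},\qquad [x]=\sum_p x_p\,y_p\,\Omega_\Gamma .$$
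A register *holds $x$* if it equals $\Omega\otimes\Omega\otimes[x]$. A map $\varphi$ on $\{0,1\}^m$ is *bitwise* if $\varphi(p)=(\varphi_1(p_1),\dots,\varphi_m(p_m))$.

**Lemma 5.8 (Vector instruction).** Suppose two registers hold $x$ and $x'$, and bitwise maps $\varphi,\psi$ are described on the tape. In $m^{O(1)}$ legal steps, an algebra machine of order 3 can make a register hold the vector
$$x''_p=x_{\varphi(p)}\,x'_{\psi(p)}.$$

## 6 DISCUSSION AND EXTENSION

### 6.1 Input and Output Without an Encoder

Give every site an input neuron and an output neuron. At times divisible by three, the environment sets all input neurons to the current input bit, before the adversary moves. Each site reads its own copy, and corrupted copies count as faulty sites in the proof of Lemma 5.3. Each output neuron computes a designated control bit from two Hadamard symbols, as in Lemma 5.4, so all but a small fraction of them are correct. The computer can thus start from a fixed state, load its program through the input, and report results by majority vote.

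### 6.2 Faulty Parameters

Changing a bias or a row of $W$ affects only one coordinate of the next state. The theorems therefore also cover arbitrary damage to the parameters of a constant fraction of the neurons, including pruning them. The damaged neurons count toward the budget $\varepsilon N$.

### 6.3 Limits

The number of faults is optimal up to a constant factor. So is the width $O(n)$, among networks whose states encode data in bits. We have not optimized the constants: $\varepsilon$ is very small and the hidden factors are large. Two questions remain open. Can width $O(n)$ and polylogarithmic delay be achieved together? Can the width in Theorem 4.2 be made nearly linear?

## 7 CONCLUSION

A looped ReLU-MLP updates its entire state in every loop, and that work can make it reliable. One layer with $O(n)$ weights runs an $n$-bit computer indefinitely while an adversary keeps rewriting a constant fraction of it. The same method gives a constant adversarial fault threshold for general Boolean circuits.

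# Appendix

**Roadmap.** Appendix A constructs the codes, and Appendix B builds the ReLU layer. Appendix C constructs the group. Appendix D implements the memory and vector operations. Appendix E proves the two theorems.

## A ERROR CORRECTION

**Proof of Lemma 5.1.** Put $\delta=1/50$, so that $\alpha_0=\delta^2/8$.

**Step 1: The graph.** Let $d'$ be the least power of two that is at least $2d$. Pad $\mathcal S$ with identities to length $d'$. Let $A$ be the average of this list, acting on functions on $G$ by $(\sigma f)(g)=f(g\sigma)$. The operator $A$ is self-adjoint. It is positive semidefinite because at least half of the list is the identity.

If $f$ has mean zero, then its translates average to zero, so $\|f\|\le K\max_\sigma\|\sigma f-f\|$. Hence
$$\|f\|^2-\langle Af,f\rangle=\frac1{2d'}\sum_\sigma\|\sigma f-f\|^2\ge\frac{\|f\|^2}{2d'K^2}.$$
Let $t_1,\dots,t_D$ be all products of $k$ entries of the list, so that $D=(d')^k$. Their average is $A^k$. For a large constant $k$, its norm $\lambda$ on functions of mean zero satisfies $\lambda^2\le\delta^3/64$.

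Form the bipartite multigraph on two copies of $G$ in which the edge $(g,i)$ joins the left vertex $g$ to the right vertex $gt_i$. The edges are our sites. The expander mixing lemma [HLW06] bounds the number of edges between a left set $X$ and a right set $Y$ by
$$D|X||Y|/|G|+\lambda D\sqrt{|X||Y|}.\tag{1}$$

**Step 2: The local codes.** Choose a uniformly random binary matrix $P$ of size $(D/2)\times D$, with upper and lower halves $P_0$ and $P_1$. The probability that $P$ lacks full row rank is at most $2^{-D/2}$. The probability that the kernel of a given half contains a nonzero word of weight at most $\delta D$ is at most $2^{(h(\delta)-1/4)D}$, where the binary entropy $h(\delta)$ is below $0.15$.

For large $k$ we can fix a $P$ that avoids all three events. Permute its columns so that the last $D/2$ are independent.

**Step 3: The encoding.** Consider the words whose restriction to each left vertex lies in $\ker P_0$ and whose restriction to each right vertex lies in $\ker P_1$. Edges at a vertex are ordered by $i$. Writing $c_i=\sum_gc(g,i)\,g$, these conditions become
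$$\sum_iP_0(r,i)\,c_i=0,\qquad\sum_iP_1(r,i)\,c_it_i=0\qquad\text{for every row }r.$$
Together they have the form $cQ=0$, where $Q$ is a $D\times(D/2)$ matrix over $\mathbb F_2[G]$.

Modulo the augmentation ideal, $Q$ equals $P^\top$. That ideal is nilpotent, so the last $D/2$ rows of $Q$ form an invertible matrix. The first $D/2$ entries of a solution can therefore be chosen freely. Fix a solution $c^*$ with $c_1^*=1$, and define $E(u)=uc^*$. This is again a solution, and properties 1 and 2 hold.

**Step 4: The corrector.** At each left vertex, replace the local word by a nearest word of $\ker P_0$. Then do the same at each right vertex with $\ker P_1$. This map has fan-in $D^2$.

Let $|B|\le\alpha_0D|G|$, and let $X$ be the set of left vertices with at least $\delta D/2$ edges in $B$. Then
$$|X|\le2|B|/(\delta D)\le\delta|G|/4.$$
After the first pass, only edges at $X$ can be wrong. Let $Y$ be the set of right vertices with at least $\delta D/2$ edges to $X$. By (1),
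$$\delta|Y|/2\le\delta|Y|/4+\lambda\sqrt{|X||Y|},$$
so $|Y|\le16\lambda^2|X|/\delta^2$. After the second pass, only the set $B'$ of edges at $Y$ can be wrong, and
$$|B'|=D|Y|\le32\lambda^2|B|/\delta^3\le|B|/2.$$

Finally, the corrector fixes every codeword. It also at least halves the weight of any word of relative weight at most $\alpha_0$, by comparison with the zero codeword. Hence no nonzero codeword has such small weight. ∎

**Proof of Lemma 5.2.**

**Part 1.** Let $M=2^r$. For each site $v$, choose 13 independent uniform points $u$. Output the majority of the 13 values $x(u)+x(u+v)$. Call $v$ *spoiled* by $B$ if at least seven of its pairs $\{u,u+v\}$ meet $B$. Every other site is corrected, whatever the values on $B$.

Let $|B|=m=\beta M\ge1$, where $\beta\le\alpha_0<2^{-10}$. Sites are spoiled independently, each with probability at most $2^{13}(2\beta)^7=2^{20}\beta^7$. Put $m'=\lfloor m/2\rfloor+1\le m$. The probability that some set of size $m$ spoils $m'$ sites is at most
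$$\binom Mm\binom M{m'}(2^{20}\beta^7)^{m'}\le(\mathrm e/\beta)^{2m}(2^{20}\beta^7)^{m/2}=(\mathrm e^22^{10}\beta^{3/2})^m\le4^{-m}.$$
The sum over $m\ge1$ is below one. So for some choice of the points, we may always take $B'$ to be the set of spoiled sites.

**Part 2.** A word of the tensor code is a $V\times V'$ array whose rows and columns are codewords. Apply the row corrector $i$ times in each row, and then the column corrector $i$ times in each column.

Let $|B|\le\alpha^2|V||V'|/2$. Call a row heavy if it has more than $\alpha|V'|$ sites in $B$. There are at most $\alpha|V|/2$ heavy rows, and they cover at most $|B|/\alpha$ sites. After the row passes, errors outside these rows lie in a set $B_1$ with $|B_1|\le2^{-i}|B|$.

Call a column heavy if it has more than $\alpha|V|/2$ sites in $B_1$. Heavy columns cover at most $2|B_1|/\alpha$ sites. Every other column has at most $\alpha|V|$ possible errors, so its corrector applies. The final errors lie in a set that depends only on $B$ and has size at most
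$$2|B_1|/\alpha+2^{-i}(|B|/\alpha+|B_1|)\le4\cdot2^{-i}|B|/\alpha.$$
Take $i=\lceil\log(8/\alpha)\rceil$. ∎

## B PROTECTED STEPS

**Proof of Lemma 5.3.** Put $M=|V|$ and $\beta=\alpha/q$.

**Step 1: Update and correct.** Let $\Psi$ apply $\Phi$ and then apply each of the $k$ correctors $i$ times, where $kq2^{-i}\le1/4$. Its fan-in is at most the constant $q'=q^{i+1}$.

A set $B$ of at most $\beta M$ sites influences at most $q|B|\le\alpha M$ sites through $\Phi$. Hence there is a set $B'$, with
$$|B'|\le kq2^{-i}|B|\le\beta M/4,$$
such that $\Psi(x)$ agrees with $c_{t+1}$ outside $B'$ for every Boolean $x$ that agrees with $c_t$ outside $B$.

**Step 2: Bound the fan-out.** Let $V_0$ be the set of sites that $\Psi$ reads from more than $4q'/\beta$ output sites. Counting reads gives $|V_0|\le\beta M/4$. Let $\Psi_0$ be $\Psi$ with the inputs in $V_0$ replaced by zeros. It has bounded fan-in and fan-out. Applying Step 1 to $B\cup V_0$ shows that its conclusion holds for $\Psi_0$ whenever $|B|\le\beta M/2$.

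**Step 3: Gates that ignore irrelevant real inputs.** Let $f$ be one output bit of $\Psi_0$. It has $O(1)$ inputs $x_i$. A *zero certificate* is a partial assignment $\pi$ all of whose Boolean completions give $f=0$. Give $f$ its own neurons
$$l_{i,0}=\mathrm{ReLU}(x_i),\qquad l_{i,1}=\mathrm{ReLU}(1-x_i),$$
$$m_\pi=\mathrm{ReLU}\Big(1-\sum_{i\in\mathrm{dom}\,\pi}l_{i,\pi(i)}\Big),\qquad o=\mathrm{ReLU}\Big(1-\sum_\pi m_\pi\Big),$$
where $\pi$ ranges over all zero certificates.

Suppose some inputs carry bits, forming a partial assignment $\pi^*$, and $f$ is constant on the completions of $\pi^*$. We claim that $o$ equals this constant, whatever real numbers the other inputs carry. All the $l$ and $m$ values are nonnegative, and there are two cases.

- If the constant is 0, then $\pi^*$ is a zero certificate. So $m_{\pi^*}=1$ and $o=0$.
- If the constant is 1, then each zero certificate $\pi$ conflicts with $\pi^*$ at some $i$. There $l_{i,\pi(i)}=1$, so $m_\pi=0$. Hence $o=1$.

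**Step 4: One looped layer.** Put all these neurons in one state vector. Use the $kM$ neurons $o$ as the inputs $x_i$ of the gates, and initialize them to $c_0$. The result is a sparse layer of width $N=\Theta(M)$.

Values pass from the $o$ neurons to the $l$ neurons, then to the $m$ neurons, and back to the $o$ neurons. Thus the $o$ values at time $3t+3$ depend only on the $o$ values at time $3t$ and on the intervening faults.

Choose $\varepsilon$ with $3\varepsilon N\le\beta M/4$. We claim that the $o$ neurons of $\tilde x_{3t}$ agree with $c_t$ outside at most $\beta M/2$ sites. This holds at $t=0$. If it holds at $t$, then by Steps 2 and 3, every site outside $B'$ receives its correct bits unless one of its own neurons is overwritten. The next three attacks hit at most $3\varepsilon N$ sites. So at most $\beta M/4+\beta M/4$ sites are wrong at time $3t+3$.

To decode, round the $o$ neurons to bits and apply each corrector $\lceil\log M\rceil+1$ times. ∎

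**Proof of Lemma 5.4.** Take $V=(G\times[D])^e$. Its size is $2^r$ for some $r\ge\log|G|$. Fix any bijection between $V$ and $\mathbb F_2^r$.

**Step 1: The encoding.** Store each register $U$ as $E^{\otimes e}(U)$.

After enlarging the tape alphabet, we may assume that the tape is circular with $r$ cells. The head stays at cell 1 while the tape rotates. Split the tape into $O(1)$ binary tracks $a\in\mathbb F_2^r$. Keep each bit of the control state in cell 1 of a further track, which does not rotate. Store each track as $\mathrm{Had}(a)$.

By Lemmas 5.1 and 5.2, all these codes have correctors with constant parameters. It remains to give a map $\Phi$ of bounded fan-in and fan-out that performs one legal step on error-free encodings.

**Step 2: Every site learns the transition.** Let $\mathbf e_1$ be the first unit vector. Site $v$ obtains the first bit of each track from
$$a_1=\mathrm{Had}(a)(v)+\mathrm{Had}(a)(v+\mathbf e_1).$$
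For $v=(g,i)\in G\times[D]$, write $\bar v=(g,1)$. Lemma 5.1 gives $E(\theta\Omega_G)(\bar v)=\theta$. So when $e=1$, site $v$ obtains the result of a Probe by reading $\bar v$. Each site is read in this way by at most $D$ sites.

**Step 3: Update the tracks.** A track changes to $a'=\pi(a+\theta\mathbf e_1)$, where $\pi$ is the identity or a rotation by one cell. Every site knows $\pi$ and $\theta$, and
$$\mathrm{Had}(a')(v)=\mathrm{Had}(a)(\pi^{-1}v)+\theta\,(\pi^{-1}v)_1.$$
This uses three fixed permutations of the sites.

**Step 4: Update the registers.** The encodings of 0 and 1 are constants built into the sites. Addition is sitewise. By property 2 of Lemma 5.1, multiplication by a generator is one of $O(1)$ fixed permutations of the sites.

For Pair, site $(v_1,v_2,v_3)$ reads $U$ at $(\bar v_2,\bar v_3,v_1)$ and $U'$ at $(\bar v_1,\bar v_3,v_2)$. These symbols are $E(u)(v_1)$ and $E(u')(v_2)$. The site writes their product times the constant $E(1)(v_3)$, which is its symbol of $E^{\otimes3}(u\otimes u'\otimes1)$. Each of the two reads has fan-out at most $D^2$.

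Every site performs the reads for all $O(1)$ possible transitions and selects the appropriate result. On invalid control states it writes zeros. This defines $\Phi$, and Lemma 5.3 applies. ∎

## C THE GROUP

**Proof of Lemma 5.5.**

**Step 1: The small group.** Let $\Lambda$ be the kernel of $\mathrm{SL}_3(\mathbb Z)\to\mathrm{SL}_3(\mathbb Z/2)$. As a subgroup of finite index in $\mathrm{SL}_3(\mathbb Z)$, it has Kazhdan's property (T) [BHV08]. That is, there are a finite symmetric generating list $\mathcal S_0$ and a constant $\kappa>0$ such that, in every unitary representation,
$$\max_{\sigma\in\mathcal S_0}\|\sigma f-f\|\ge\kappa\|f-f_0\|,$$
where $f_0$ is the projection of $f$ onto the invariant vectors. Every group element moves $f$ by at most $2\|f-f_0\|$. Thus all finite 2-group quotients of $\Lambda$ are expanding, with $K=2/\kappa$.

Consider the images of $\Lambda$ modulo $2^k$. The first is trivial, and their orders are unbounded. The kernel from level $k+1$ to level $k$ consists of matrices $I+2^kX$, so it is a 2-group of order at most $2^9$. Hence one of these images, $\Gamma$, is a 2-group with $s\le|\Gamma|\le2^9s$.

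Every finite 2-group has a chain of normal subgroups with successive indices two. Choosing one new element from each gives $g_1,\dots,g_\ell$.

**Step 2: The extension.** Apply Lemma 5.1 to $\Gamma$, obtaining $E_\Gamma$ and a constant $D_\Gamma$. Every subspace between two consecutive powers of the augmentation ideal is a left ideal. These powers descend to zero, so $\mathbb F_2[\Gamma]$ has a left ideal $J$ of dimension exactly $s$.

Let $H$ be the dual space of $J$, with the action $(\gamma\cdot h)(u)=h(\gamma^{-1}u)$, and put $G=H\rtimes\Gamma$. Define $h_{\gamma,i}\in H$ by
$$h_{\gamma,i}(u)=E_\Gamma(u)(\gamma,i).$$
These elements span $H$, because $E_\Gamma$ is injective. By property 2 of Lemma 5.1, $h_{\gamma,i}=\gamma h_{1,i}\gamma^{-1}$ in $G$. So $\mathcal S_0$ and the $D_\Gamma$ self-inverse elements $h_{1,i}$ generate $G$. Choose the basis $h_1,\dots,h_s$ among the $h_{\gamma,i}$.

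**Step 3: Expansion.** Suppose each of these generators moves a vector $f$ by at most $\eta$. Then each element of $\Gamma$ moves $f$ by at most $K\eta$, and each $h_{\gamma,i}$ moves it by at most $(2K+1)\eta$.

Decompose $f=\sum_{u\in J}f_u$ orthogonally, where $h\in H$ acts on $f_u$ by $(-1)^{h(u)}$. For $u\ne0$, more than an $\alpha_0$ fraction of the pairs $(\gamma,i)$ have $h_{\gamma,i}(u)=1$. Therefore
$$(2K+1)^2\eta^2\ge\mathbb E_{\gamma,i}\|h_{\gamma,i}f-f\|^2\ge4\alpha_0\|f-f_0\|^2.$$
Every element of $H$ thus moves $f$ by at most $(2K+1)\eta/\sqrt{\alpha_0}$. Since $G=H\Gamma$, the group $G$ is expanding with constant $K+(2K+1)/\sqrt{\alpha_0}$.

**Step 4: The advice.** Traversing a spanning tree of the Cayley graph of $\Gamma$ gives a word over $\mathcal S_0$, of length at most $2|\Gamma|$, whose prefixes represent all elements of $\Gamma$. The advice consists of:

- this word;
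- $D_\Gamma$ marks per prefix, which select the basis elements $h_{\gamma,i}$, numbered in their order of appearance;
- the $\ell$ prefix lengths that represent $g_1,\dots,g_\ell$.

This is $O(s)$ bits. From it the machine obtains a word of length $O(s)$ for any $g\in\{h_i,g_i\}$. To multiply by $1+g$, it copies the register, applies that word to the copy, and adds the copy back. ∎

## D READ, WRITE AND MULTIPLICATION

**Proof of Lemma 5.6.** Let $p=(A,a)$ and $q=(B,b)$. The elements $1+h_i$ commute, square to zero, and have product $\Omega_H$. Thus $Y_{[s]\setminus A}Y_B=0$ unless $B\subseteq A$. If $B\subsetneq A$, there is nothing to prove. If $B=A$, then the centrality of $\Omega_H$ gives
$$\rho_pw_q=\Omega_HZ_a^*Z_b.$$

Write $\Omega_i=\Omega_{\Gamma_i}$, with $\Omega_0=1$. These elements are central in $\mathbb F_2[\Gamma]$, and they satisfy $\Omega_{i-1}z_i=\Omega_i$ and $\Omega_iz_i=0$. Consequently,
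$$z_i^{1-a_i}\,\Omega_{i-1}\,z_i^{b_i}=\begin{cases}\Omega_i&\text{if }a_i=b_i,\\0&\text{if }a_i=0\text{ and }b_i=1.\end{cases}$$
Evaluate $Z_a^*Z_b$ from the middle outward. If $a=b$, the result is $\Omega_\Gamma$, and $\Omega_H\Omega_\Gamma=\Omega$. If $b>a$, the product vanishes at the first position where the two strings differ. ∎

**Proof of Lemma 5.7.** We show by induction that, when Algorithm 1 reaches $q$, the register $U_2$ is the sum of $m_{q'}w_{q'}$ over the addresses $q'\in\mathcal A_j$ not yet treated.

Every strict predecessor of $q$ in $\mathcal A_j$ also precedes $p$, so it has already been treated. Lemma 5.6 therefore gives $\rho_qU_2=m_q\Omega$. The Probe is legal and returns $m_q$, and the conditional addition removes the term for $q$. The last address treated is $p$.

To overwrite $m_p$, read it, and add $w_p$ to $U_1$ if it must change.

The number of addresses treated is at most
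$$|\Gamma|\sum_{i<j}\binom si\le2^9s\,(s+1)^{j-1}.$$
They can be enumerated in $O(s)$ space and $s^{O(1)}$ time each. Both $\rho_q$ and $w_q$ are products of at most $s+\ell$ factors covered by Lemma 5.5. The machine applies these factors from right to left, starting from the register value 1 in the case of $w_q$. ∎

**Proof of Lemma 5.8.** Let $\neg p$ be the bitwise complement of $p$. The product $y_{\neg p}\,y_q$ equals $\Omega_H$ if $p=q$. Otherwise it contains a square and vanishes. Thus
$$y_{\neg p}[x]=x_p\Omega.\tag{2}$$

Apply Pair, and multiply the third factor by $\Omega_\Gamma=z_1\cdots z_\ell$. The register now equals $[x]\otimes[x']\otimes\Omega_\Gamma$. Multiply it by
$$\Theta=\prod_{i=1}^m\ \sum_{\beta\in\{0,1\}}y_{i,1-\varphi_i(\beta)}\otimes y_{i,1-\psi_i(\beta)}\otimes y_{i,\beta}.$$
Each of the $m$ factors is a sum of two products of three elements covered by Lemma 5.5. So this takes $m^{O(1)}$ steps and $O(1)$ registers.

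Expanding the product gives
$$\Theta=\sum_py_{\neg\varphi(p)}\otimes y_{\neg\psi(p)}\otimes y_p.$$
By (2), the register becomes
$$\sum_px_{\varphi(p)}x'_{\psi(p)}\ \Omega\otimes\Omega\otimes y_p\Omega_\Gamma=\Omega\otimes\Omega\otimes[x''].$$
∎

## E LOOPED RELU-MLP AS A FAULT-TOLERANT COMPUTER

**Proof of Theorem 4.1.**

**Step 1: Parameters.** By Stirling's formula, there is a constant $c\in(0,1)$ such that $\binom si\ge c2^s/\sqrt s$ whenever $s$ is large and $|i-s/2|\le2\sqrt s$. Let $s$ be the least integer with
$$cj\sqrt s\,2^s\ge n.$$
For large $n$ we have $\tfrac12\log n\le s\le\log n-1$, and so $j\le\sqrt{2s}$.

Take $G$ from Lemma 5.5. Since $|\Gamma|\ge s$,
$$|\mathcal A_j|\ge|\Gamma|\,j\,c\,2^s/\sqrt s\ge n.$$
By the minimality of $s$,
$$|G|\le2^9s2^s=O\big(n\sqrt{\log n}/j\big).$$

**Step 2: The machine.** Order the addresses $(A,a)\in\mathcal A_j$ by $|A|$ and then lexicographically. Assign the memory bits to the first $n$ addresses. Using binomial coefficients, the address with a given index can be computed in $O(s)$ space and $s^{O(1)}$ time.

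Keep the memory in $U_1$. Keep the advice, the parameters and the program counter on the tape, with the counter on its own track.

A SUBLEQ instruction takes $O(\log n)$ bit accesses and some arithmetic on $O(\log n)$ bits. By Lemma 5.7, a legal computation of $(\log n)^{j+O(1)}$ steps carries it out. The machine then clears its scratch space and waits on a step counter, so that all instructions take the same time. This counter has $O(j\log\log n)=O(\log n)$ bits and costs a polylogarithmic factor in time. The finite control does not depend on $n$ or $j$.

**Step 3: The network.** Lemma 5.4 gives a sparse layer of width $\Theta(|G|)$ that follows this machine under an absolute constant fraction of faults. The initial state is affine in the memory and the program counter.

The decoder of Lemma 5.3 recovers the exact encodings of the tape and of $U_1$. From these, the program counter is read off, and Algorithm 1 recovers the memory, all by a circuit of size $N^{O(1)}$. ∎

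**Proof of Theorem 4.2.**

**Step 1: A normal form.** Evaluate the circuit in $T$ rounds, keeping one position for each node. Add a last round that moves the outputs to the first $n$ positions and clears the others. Before each round, insert $O(\log S)$ copying layers to reduce the fan-out to two. This gives $O(T\log S)$ layers with fan-in and fan-out at most two. Pad them to a common width $2^{m_0}=O(S)$.

The dependency graph between two consecutive layers extends to a 2-regular bipartite multigraph. Such a graph is a union of two perfect matchings. Writing each gate as a polynomial over $\mathbb F_2$, a layer therefore has the form
$$x\leftarrow\mu_0+\mu_1\circ\pi x+\mu_2\circ\pi'x+\mu_3\circ\pi x\circ\pi'x,$$
where $\pi,\pi'$ permute the positions and the $\mu_k$ are fixed bit vectors, which we call masks.

By Beneš's theorem [Ben64], every permutation of $\{0,1\}^{m_0}$ is a product of $2m_0-1$ stages, indexed by $i=1,\dots,m_0,\dots,1$. The stage with index $i$ swaps some pairs of positions that differ only in bit $i$. It can be written as
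$$x\leftarrow x+\mu\circ(x+\mathrm{flip}_i\,x),$$
where $\mu$ marks the swapped positions and $\mathrm{flip}_i$ complements bit $i$ of the index.

Thus one application of $F$ is a sequence of $O(T\log^2S)$ additions, entrywise products and flips. It uses $O(T\log^2S)$ masks and $O(1)$ working vectors. Apart from its length, the sequence depends on the circuit only through the masks.

**Step 2: The machine.** Arrange the masks as the rows of a table. We may assume $T\le S$, so we can pad the table to $2^m=S^{O(1)}$ entries, with $m$ depending only on $S$. One register holds this table. Each working vector is held in a register with the same contents in every row.

Adding two registers adds the vectors they hold. The other operations are instances of Lemma 5.8:

- For an entrywise product, take $\varphi=\psi=\mathrm{id}$.
- For a flip, take $x'=x$ and let $\varphi=\psi$ complement one position bit.
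- To fetch mask number $k$ into every row, let $x'=x$ be the table. Let $\varphi=\psi$ set the row bits to $k$ and keep the position bits.

An algebra machine of order 3, with $s=2m$, therefore applies $F$ in $T(\log S)^{O(1)}$ legal steps and then starts again. It needs $O(\log S)$ tape cells. Its running time does not depend on the data.

**Step 3: The network.** Lemma 5.4 gives a sparse layer of width
$$\Theta(|G|^3)=O\big((m4^m)^3\big)=S^{O(1)}$$
that tolerates an absolute constant fraction of faults. The layer depends only on $S$, because the masks and the value of $T$ belong to the initial state. That state is affine in the input of $F$. The decoder recovers the registers exactly and extracts the current vector by (2), without reference to $F$.

Taking the smaller of the two fault fractions gives the common constant $\varepsilon$ of Section 4. ∎
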